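# Reinforcement Learners Who Overweight Rare Payoffs Learn Exactly Iterated Obvious Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which plays of a finite extensive-form game persist when players choose by valuations formed from their own payoffs. The only restriction on information is that no play crosses an information set twice. Under two conditions on valuations, one of which requires rare payoffs to be sufficiently overweighted, the answer is exact. With probability one, the plays that survive iterated deletion of obviously dominated actions keep frequencies bounded away from zero, and all other frequencies converge to zero. One rule, recollection with Prelec weights, meets both conditions in every such game. It selects the forward induction outcome of a money-burning game. In games with observed actions, the surviving plays are also exactly those that can persist under a wider class of valuations, for which no overweighting is required. Finally, for finite mechanisms without chance moves and strict preferences, these learners can implement a social choice function if and only if backward induction can.

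Key words: reinforcement learning, extensive-form games, obvious dominance, forward induction

JEL Classification: C72, D82, D83

## 1 Introduction

Players who only attach values to their own actions can learn a subgame perfect Nash equilibrium (SPNE). Jehiel and Samet [9] and Laslier and Walliser [10] proved this for particular rules. Pak and Xu [15] identified general conditions on valuations under which it holds, provided that a player is indifferent between two outcomes only when all players are. These results concern perfect information, where the game is learned one subgame at a time. This paper asks what such learning produces when information is arbitrary.

The answer is given by a deletion procedure. Among a set of plays, call an action *obviously dominated* if its best payoff is below the worst payoff of another action at the same information set. Delete all plays that use such an action, recompute the best and worst payoffs over the remaining plays, and repeat. Let $Z^*$ be the set of plays left at the end. It can be computed in polynomial time.

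Our main result, Theorem 5, shows that under two conditions on valuations $Z^*$ is almost surely the exact long-run support of play. The first condition says that rare payoffs are recalled sufficiently more often than their frequency warrants. The second says that payoffs of vanishing frequency nevertheless lose their influence. The theorem covers every finite game in which no play crosses an information set twice, with any number of players, chance moves and ties. A variant of Pak and Xu's simple recollection rule satisfies both conditions in all these games without any tuning.

**Example 1.** Consider a money-burning game of the kind studied by van Damme [20] and Ben-Porath and Dekel [1]. In the underlying game, $(T,L)$ pays $(4,1)$, $(B,R)$ pays $(1,4)$, and the other two profiles pay $(0,0)$. Player 1 makes a single choice among $T,B,T',B'$, where a prime means that she also burns two units of her payoff. Player 2 sees only whether money was burnt. He chooses $L'$ or $R'$ if it was, and $L$ or $R$ if it was not.

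Action $B'$ pays at most $-1$ and $T$ pays at least $0$, so $B'$ is deleted. On the remaining plays $L'$ pays $1$ and $R'$ pays $0$, so $R'$ is deleted. Now $T'$ guarantees $2$, which removes $B$. This removes $R$, and then $T$ removes $T'$. Hence $Z^*=\{(T,L)\}$, and our learners play $(T,L)$ with limiting frequency one.

This happens although $(B,R)$ is also a sequential equilibrium outcome and the game has no proper subgame. Neither player knows the other's payoffs or draws any inference from the burning of money. □

The theorem also marks the boundary of the perfect-information results. In multi-stage games with observed actions, plays outside $Z^*$ vanish even if overweighting is replaced by mere infinite exploration (Theorem 7). In such a game without chance moves or ties, all learners in this wider class converge to SPNE play if and only if $Z^*$ is a singleton (Corollary 8). We further obtain a revelation principle. With strict preferences and no chance moves, whatever a designer can implement with our learners can be implemented with perfect information (Theorem 9).

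The comparison of a best case with a worst case is not new. The closest earlier work is by Friedman and Shenker [5], who call such actions overwhelmed. They show that their "reasonable" learners approach the serially unoverwhelmed set of a strategic-form game, and they relate learning to Stackelberg outcomes and to implementation. Halpern and Pass [7] give the same strategic-form procedure an epistemic foundation. The name obvious dominance is due to Li [11], and Mackenzie [12] proves a revelation principle for Li's concept. Confining comparisons to the remaining plays is in the spirit of conditional dominance [19]. Choice by one sampled payoff per action goes back to Osborne and Rubinstein [14] and Sethi [18], who observed that dominated actions can persist.

Unlike Friedman and Shenker's bound, Theorem 5 is an equality that holds along almost every sample path. It also has to deal with information sets that are rarely reached. Experience at such a set may come mostly from plays that were deleted earlier, so the usual induction on rounds of deletion does not apply.

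Forward induction has been derived from other dynamics, in which players respond to the strategies of their opponents [8, 13]. It does not follow in general from Bayesian steady-state learning [2], although Fudenberg and He [6] obtain refinements from patient experimentation in signaling games and in a class of perfect-information games. We know of no earlier result that identifies the long-run support of a payoff-based valuation rule under arbitrary information structures.

Section 2 sets out the model, and Section 3 proves the results just described. Section 4 verifies the conditions for specific rules, shows that no fixed power-law overweighting works for all games, and gives a learning characterization of obviously dominant strategies. Section 5 discusses what remains open.

## 2 The Model

Let $\mathscr G$ be a finite extensive-form game. Its terminal nodes, or *plays*, form the set $Z$. Every move at a chance node has a fixed positive probability. The decision nodes are partitioned into information sets $I$, with pairwise disjoint action sets $A_I$ whose union $A$ is nonempty. Chance moves are not counted as actions.

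We write $ha$ for the node reached by the move $a$ from $h$. The payoff at $z$ of the player who owns $I$, or an action $a\in A_I$, is $u_I(z)=u_a(z)$. Let $d$ be the largest number of moves in a play. **Throughout, no play passes through the same information set twice.** This is implied by perfect recall.

The game is played in periods $t=1,2,\dots$. In period $t$, each action $a$ receives a random valuation $v_t(a)$, each information set receives a uniformly random priority order on its actions, and each chance node receives a move. Let $\mathscr F_t$ be generated by these draws up to period $t$, and write $P_t=P(\,\cdot\mid\mathscr F_{t-1})$. The period-$t$ draws are assumed to be independent under $P_t$.

At each information set the action of highest valuation is selected, with ties resolved by priority. This determines the play $\xi_t$. Whether a decision node $h$ is reached depends only on chance and on other information sets. Therefore, under $P_t$, the event $\{h\in\xi_t\}$ is independent of the valuations and the priority order at the information set of $h$. We use this repeatedly.

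Let $N_t(h)$ and $N_t(a)$ count the periods up to $t$ in which $h$ was reached and $a$ was taken. For $J\subset\mathbb R$, let $N_t(a,J)$ count those in which $a$ was taken and its owner received a payoff in $J$. Put
$$
f_t(h)=\frac{1+N_t(h)}{1+t},\qquad p_t(a,J)=\frac{1+N_{t-1}(a,J)}{1+N_{t-1}(a)} .
$$

**Example 2 (Weighted Recollection).** Let $w:[0,1]\to[0,1]$ be nondecreasing and positive on $(0,1]$, with $w(0)=0=\lim_{p\downarrow0}w(p)$. To value an action $a$ that she has taken $n$ times, a player draws one item from memory, with probability proportional to its weight.

- Each distinct past payoff $x$ is an item of weight $w\big(N_{t-1}(a,\{x\})/(1+n)\big)$. If it is drawn, then $v_t(a)=x$.
- A wild card has weight $w(1/(1+n))$. If it is drawn, then $v_t(a)$ is a fresh draw from a fixed distribution that is unbounded above and below.

The choice $w(p)=p$ gives the simple recollection rule of [15]. By *Prelec recollection* we mean the choice
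$$
w(p)=\exp\!\big(-(\ln(1/p))^{\alpha}\big),\qquad 0<\alpha<1,
$$
which is the probability weighting function of Prelec [17]. The parameter $\alpha$ and the wild card distribution may differ across actions. □

The following intuition guides the proofs. Suppose that an action looks attractive only after a combination of moves that has frequency $p$. Under Prelec recollection, that experience is recalled with a probability that exceeds any fixed positive power of $p$ when $p$ is small. If the combination sustains itself, it is then reproduced at a rate much larger than $p$, and its frequency cannot approach zero. The same force keeps all colors alive in urns with sublinear reinforcement (see [16]). The work lies in showing that the required combinations can be built at nodes that the players cannot recognize.

## 3 Main Results

We begin with the deletion procedure, then prove the main theorem, and then turn to games with observed actions and to implementation.

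### 3.1 Obvious Dominance

For $T\subset Z$, let $T(a)$ be the set of plays in $T$ that use $a$. An action $a\in A_I$ is *obviously dominated in $T$* by $b\in A_I$ if $T(a)$ and $T(b)$ are nonempty and
$$
\max_{z\in T(a)}u_I(z)<\min_{z\in T(b)}u_I(z).
$$
Start from $T_0=Z$. While some action is obviously dominated in $T_k$, choose one, call it $a_k$, and set $T_{k+1}=T_k\setminus T_k(a_k)$. The procedure stops at some $K\le|A|$, and we put $Z^*=T_K$. We fix one such sequence for now. Corollary 6 shows that the choice does not matter.

When $T_k(a)\neq\emptyset$, let $\underline u_k(a)$ and $\bar u_k(a)$ be the minimum and maximum of $u_a$ on $T_k(a)$. A node is *$k$-live* if the path to it uses none of $a_0,\dots,a_{k-1}$. Thus $T_k$ is the set of $k$-live plays.

The *revealed game* is obtained from $\mathscr G$ by splitting every information set into singletons. Select an arbitrary move $s(h)$ at every chance node. Working backwards, select at every decision node $h\in I$ an action
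$$
s(h)\in\arg\max_{a\in A_I}u_I(\beta(ha)),
$$
where $\beta(g)$ is the play obtained by following $s$ from the node $g$. The selection $s$ may differ between two nodes of one information set.

**Lemma 1.** *(i) If $h$ is $k$-live, then $\beta(h)\in T_k$.*

*(ii) If $I$ contains a $k$-live node, let*
$$
x_k(I)=\max\{\underline u_k(b):b\in A_I,\ T_k(b)\ne\emptyset\}.
$$
*If $I$ contains a $(k+1)$-live node, then $x_k(I)\le x_{k+1}(I)$.*

*Proof.* (i) The case $k=0$ is trivial. Given the statement for $k$, the statement for $k+1$ follows once we show that $s(h)\ne a_k$ at every $k$-live decision node $h$. Suppose that $s(h)=a_k$ with $h\in I$, and let $b$ dominate $a_k$ in $T_k$. Since $T_k(b)\neq\emptyset$, the action $b$ has not been deleted, so $hb$ is $k$-live. Then
$$
u_I(\beta(h))\le\bar u_k(a_k)<\underline u_k(b)\le u_I(\beta(hb)),
$$
contrary to the definition of $s(h)$.

(ii) By (i), $x_k(I)$ is well defined. An action $b$ attaining it is not obviously dominated in $T_k$, so $b\neq a_k$. If $h\in I$ is $(k+1)$-live, then so is $hb$. By (i), $T_{k+1}(b)$ is a nonempty subset of $T_k(b)$. Hence $x_{k+1}(I)\ge\underline u_{k+1}(b)\ge x_k(I)$. □

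### 3.2 General Games

The constants in the following conditions are nonrandom, and the inequalities are required to hold almost surely. Different players may use different rules.

**Assumption 1 (with exponent $\gamma>0$).** There is $c>0$ such that, for all $t$, all $a\in A$ and all $x\in u_a(Z)$,
$$
\min\{P_t(v_t(a)\ge x),\ P_t(v_t(a)\le x)\}\ \ge\ c\,p_t(a,\{x\})^{\gamma}.
$$

**Assumption 2.** For each $\eta>0$ there is $\delta>0$ such that, for all $t$, all $a\in A$ and all intervals $J=[l,r]$,
$$
p_t(a,\mathbb R\setminus J)\le\delta\quad\Longrightarrow\quad P_t\big(v_t(a)\notin[l-\eta,r+\eta]\big)\le\eta .
$$

Assumption 1 becomes stronger as $\gamma$ decreases. Assumption 2 is modeled on conditions (i) and (iii) of [15, Theorem 4]. It is uniform over histories and concerns intervals of payoffs as well as single payoffs.

If the play $z$ uses $a$, then $p_t(a,\{u_a(z)\})\ge f_{t-1}(z)$. Assumption 1 therefore gives
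$$
\min\{P_t(v_t(a)\ge u_a(z)),\ P_t(v_t(a)\le u_a(z))\}\ \ge\ c\,f_{t-1}(z)^\gamma. \tag{1}
$$

We rely on the following form of the conditional Borel–Cantelli lemma (Dubins and Freedman [3], Freedman [4]).

> **(BC)** Let $W_t\in[0,1]$ be $\mathscr F_t$-measurable. Almost surely, the series $\sum W_t$ and $\sum E[W_t\mid\mathscr F_{t-1}]$ converge or diverge together, and when they diverge the ratio of their partial sums tends to one.

A valuation process *explores* if, almost surely, every action at an information set that is reached infinitely often is taken infinitely often.

**Lemma 2.** *Under Assumption 1 there is $c'>0$ such that each action $a$ is selected at its information set with $P_t$-probability at least $c'(1+N_{t-1}(a))^{-\gamma}$. In particular, the process explores.*

*Proof.* Let $a\in A_I$ and $x=\max_Z u_I$. Then $P_t(v_t(a)\ge x)\ge c(1+N_{t-1}(a))^{-\gamma}$. Every other $b\in A_I$ has a payoff $y\in u_I(Z)$ with $p_t(b,\{y\})\ge1/|Z|$, so $P_t(v_t(b)\le x)\ge c|Z|^{-\gamma}$. If all these events occur and $a$ has top priority, then $a$ is selected. This proves the bound.

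If $I$ is reached infinitely often while $N_t(a)$ stays bounded, then (BC) and the bound give $\sum_tP_t(a\text{ is taken})=\infty$. By (BC) again, this event is null. □

For events $E_t\in\mathscr F_t$, extend the notation for frequencies by
$$
f_t(E)=\frac{1+\sum_{\tau\le t}\mathbb 1(E_\tau)}{1+t}.
$$
We write $x_t\gtrsim y_t$ if there is a nonrandom $c>0$ such that, almost surely, $x_t\ge cy_t$ for all sufficiently large $t$.

**Lemma 3.** *Let $E_t,O_t\in\mathscr F_t$.*

*(i) If $0<\theta<1$ and $P_t(E_t)\gtrsim P_t(O_t)\,f_{t-1}(E)^\theta$, then $f_t(E)\gtrsim f_t(O)^{1/(1-\theta)}$.*

*(ii) Suppose that $E_t\subset\{g\in\xi_t\}$ for a fixed node $g$. If, almost surely, $P_t(E_t)\,\mathbb 1(f_{t-1}(g)\ge\varepsilon)\to0$ for every $\varepsilon>0$, then $f_t(E)\to0$ almost surely.*

*Proof.* (i) Put $X_t=(1+t)f_t(O)$ and $Y_t=(1+t)f_t(E)$. We must show that $Y_t^{1-\theta}\gtrsim X_t(1+t)^{-\theta}$.

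On the event $\{\sum_tP_t(O_t)t^{-\theta}<\infty\}$, (BC) and Kronecker's lemma give $X_t=o(t^\theta)$. The claim holds there because $Y_t\ge1$.

On the complement, consider $W_t=\mathbb 1(E_t)Y_{t-1}^{-\theta}$. By hypothesis, $E[W_t\mid\mathscr F_{t-1}]\ge cP_t(O_t)t^{-\theta}$ for large $t$. These terms have a divergent sum, and so do the terms $P_t(O_t)$. Two applications of (BC) give, for large $t$,
$$
\frac{Y_t^{1-\theta}}{1-\theta}\ \ge\ \sum_{j=1}^{Y_t-1}j^{-\theta}\ =\ \sum_{\tau\le t}W_\tau\ \ge\ \frac c2\sum_{\tau\le t}P_\tau(O_\tau)\tau^{-\theta}\ \ge\ \frac c4\,X_t(1+t)^{-\theta}.
$$

(ii) Fix a rational $\varepsilon>0$. Suppose that $\tau\le t$, that $E_\tau$ occurs, and that $f_{\tau-1}(g)<\varepsilon$. Then $\tau$ is the $j$-th visit to $g$ for some $j<\varepsilon t$, so there are at most $\varepsilon t$ such periods. By (BC), the other periods up to $t$ in which $E_\tau$ occurs number $o(t)$. Let $\varepsilon\downarrow0$. □

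For the rest of this subsection, let
$$
\theta=\frac1{2d},\qquad \rho=\frac1{1-\theta},\qquad 0<\gamma\le\frac1{4d|A|}.
$$
Then $2\gamma|A|\le\theta$, and $\rho^d\le1/(1-d\theta)=2$.

The next lemma is the central step. From every node, the learners follow the backward induction path of the revealed game reasonably often, even though they may be unable to tell where they are.

**Lemma 4.** *Under Assumption 1 with $\gamma\le1/(4d|A|)$, every node $h$ satisfies $f_t(\beta(h))\gtrsim f_t(h)^2$.*

*Proof.* We show by induction on $n\le d$ that $f_t(\beta(h))\gtrsim f_t(h)^{\rho^n}$ whenever at most $n$ moves can follow $h$. This is trivial for terminal nodes. For any other node, put $a=s(h)$ and $O_t=\{h\in\xi_t\}$. Since $\beta(h)=\beta(ha)$, it suffices to prove
$$
f_t(ha)\gtrsim f_t(h)^\rho. \tag{2}
$$
At a chance node, $P_t(ha\in\xi_t)$ is a fixed positive multiple of $P_t(O_t)$, so (2) follows from Lemma 3(i).

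Let $h\in I$ be a decision node. Call $b\in A_I$ *frequent* in period $t$ if $N_{t-1}(hb)>N_{t-1}(ha)$. Let $E_t$ be the event that $h$ is reached and the action taken there is not frequent. The $j$-th visit to $hb$ can produce this event by period $t$ only if $j\le1+N_t(ha)$. Summing over $b$ gives
$$
f_t(E)\le(|A|+1)f_t(ha). \tag{3}
$$

Put $x=u_I(\beta(ha))$, so that $u_I(\beta(hb))\le x$ for all $b\in A_I$. By (1) and the induction hypothesis,
$$
P_t(v_t(a)\ge x)\gtrsim f_{t-1}(ha)^{2\gamma},\qquad P_t(v_t(b)\le x)\gtrsim f_{t-1}(hb)^{2\gamma}.
$$
For frequent $b$, the last expression is at least $f_{t-1}(ha)^{2\gamma}$.

The event $E_t$ occurs whenever $h$ is reached, $a$ has top priority, $v_t(a)\ge x$, and $v_t(b)\le x$ for all frequent $b$. Independence and (3) yield
$$
P_t(E_t)\gtrsim P_t(O_t)f_{t-1}(ha)^{2\gamma|A|}\gtrsim P_t(O_t)f_{t-1}(E)^\theta .
$$
Lemma 3(i) gives $f_t(E)\gtrsim f_t(h)^\rho$, and (3) gives (2). □

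**Theorem 5.** *Let $\mathscr G$ be a finite game in which no play passes through an information set twice. Suppose that the valuation process satisfies Assumption 1 with $\gamma\le1/(4d|A|)$, and Assumption 2. Then there is a constant $\lambda>0$ such that, with probability one,*
$$
\liminf_{t\to\infty}\frac{N_t(z)}t\ge\lambda\quad\text{for all }z\in Z^*,\qquad\quad \lim_{t\to\infty}\frac{N_t(z)}t=0\quad\text{for all }z\notin Z^*.
$$

*Proof.* **Deleted plays vanish.** We show by induction on $k$ that $f_t(z)\to0$ almost surely for all $z\notin T_k$. There is nothing to prove for $k=0$.

Assume the statement for $k$. Let $a=a_k\in A_I$ be dominated by $b$ in $T_k$, and choose $x$ with $\bar u_k(a)<x<\underline u_k(b)$. It suffices to show that $f_t(ha)\to0$ for each $k$-live node $h\in I$.

For $e\in\{a,b\}$ and $J=[\underline u_k(e),\bar u_k(e)]$, we have
$$
p_t(e,\mathbb R\setminus J)\le\frac{1+\sum_{z\notin T_k}N_{t-1}(z)}{t\,f_{t-1}(he)}=\frac{o(1)}{f_{t-1}(he)} .
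$$
By Assumption 2, almost surely, for every $\varepsilon>0$,
$$
P_t(v_t(a)>x)\,\mathbb 1(f_{t-1}(ha)\ge\varepsilon)\to0,\qquad P_t(v_t(b)\le x)\,\mathbb 1(f_{t-1}(hb)\ge\varepsilon)\to0. \tag{4}
$$

We next show that $hb$ cannot be rare while $ha$ is common. Define
$$
G_t=\{ha\in\xi_t,\ v_t(a)>x\},\qquad O_t=\{h\in\xi_t,\ v_t(e)\le x\text{ for all }e\in A_I\setminus\{b\}\}.
$$
By (4) and Lemma 3(ii), $f_t(G)\to0$. If $a$ is taken at $h$ with $v_t(a)\le x$, then every valuation at $I$ is at most $x$, and $O_t$ occurs. Therefore
$$
f_t(O)\ge f_t(ha)-o(1). \tag{5}
$$
The node $hb$ is $k$-live, so $u_I(\beta(hb))>x$ by Lemma 1(i). Using independence, (1) and Lemma 4, we obtain
$$
P_t(hb\in\xi_t)\ge P_t(O_t)\,P_t(v_t(b)>x)\gtrsim P_t(O_t)f_{t-1}(hb)^{2\gamma}\ge P_t(O_t)f_{t-1}(hb)^\theta .
$$
Lemma 3(i) gives $f_t(hb)\gtrsim f_t(O)^\rho$. Together with (5), this shows that for each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $t$,
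$$
f_{t-1}(ha)\ge\varepsilon\quad\Longrightarrow\quad f_{t-1}(hb)\ge\varepsilon'.
$$
The action $a$ can be taken only if $v_t(a)>x$ or $v_t(b)\le x$. Hence (4) implies that $P_t(ha\in\xi_t)\,\mathbb 1(f_{t-1}(ha)\ge\varepsilon)\to0$. By Lemma 3(ii), $f_t(ha)\to0$, which completes the induction.

**Surviving plays persist.** Let $h\in I$ be $K$-live and let $b\in A_I$. If $b$ is never deleted, then $T_K(b)\ne\emptyset$ by Lemma 1(i). Since nothing is obviously dominated in $T_K$,
$$
\underline u_K(b)\le x_K(I)\le\bar u_K(b). \tag{6}
$$
If instead $b=a_k$ for some $k$, call $hb$ an *exit*. This node is $k$-live, so Lemma 1 gives
$$
u_I(\beta(hb))\le\bar u_k(b)<x_k(I)\le x_K(I). \tag{7}
$$

Let $L$ consist of $Z^*$ and all exits, and put $m_t=\min_{z\in Z^*}f_t(z)$. Let $E_t$ be the event that $\xi_t$ passes through some $g\in L$ with $f_{t-1}(g)\le m_{t-1}$. The sequence $(1+t)m_t$ is nondecreasing. Thus the $j$-th visit to $g$ can produce this event by period $t$ only if $j\le(1+t)m_t$, and so
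$$
f_t(E)\le(|L|+1)\,m_t. \tag{8}
$$

Let $z$ be the first play of $Z^*$, in a fixed enumeration, with $f_{t-1}(z)=m_{t-1}$. Require that chance follow $z$. At each decision node $h\in I$ on $z$, where $z$ takes the action $a$, require also the following.

1. The action $a$ has top priority and $v_t(a)\ge x_K(I)$.
2. Every other undeleted $b\in A_I$ has $v_t(b)\le x_K(I)$.
3. Every deleted $b\in A_I$ with $f_{t-1}(hb)>m_{t-1}$ has $v_t(b)\le x_K(I)$.

If all requirements are met, then the play either equals $z$ or leaves $z$ through an exit $hb$ with $f_{t-1}(hb)\le m_{t-1}$. In both cases $E_t$ occurs.

By (1) and (6), each inequality required in items 1 and 2 has $P_t$-probability at least $c\,m_{t-1}^\gamma$. By (1), (7) and Lemma 4, each inequality required in item 3 has $P_t$-probability $\gtrsim m_{t-1}^{2\gamma}$. Since $z$ crosses no information set twice, these inequalities concern distinct actions. There are therefore at most $|A|$ of them, and they are independent. Using (8),
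$$
P_t(E_t)\gtrsim m_{t-1}^{2\gamma|A|}\gtrsim f_{t-1}(E)^\theta .
$$
Lemma 3(i), with $O_t$ the sure event, gives $f_t(E)\gtrsim1$. By (8), $m_t\gtrsim1$. □

Theorem 10 shows, by a direct calculation, that Prelec recollection satisfies the hypotheses of Theorem 5 in every game. Also, by Lemma 2 every finite sequence of plays has positive probability. The conclusion therefore holds after any initial experience, however long.

**Corollary 6.** *(i) The set $Z^*$ does not depend on the order of deletion.*

*(ii) If there are no chance moves, $Z^*$ contains the play of every pure SPNE of the revealed game.*

*(iii) If there are no chance moves and $Z^*=\{z^*\}$, then $z^*$ is also the play of a pure Nash equilibrium of $\mathscr G$.*

*Proof.* For every order of deletion, Theorem 5 identifies $Z^*$ with the long-run support of the same Prelec recollection process. This proves (i). Part (ii) is Lemma 1(i) applied to the root.

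For (iii), let $\sigma$ choose an undeleted action at every information set. Such actions exist because each deletion leaves its dominating action in place. The play of $\sigma$ is $z^*$.

Let $z\ne z^*$ be a play on which all players other than $i$ follow $\sigma$, and let $k$ satisfy $z\in T_k\setminus T_{k+1}$. Then $z$ uses $a_k$, which must belong to $i$. Replace $a_k$ by its dominating action and continue according to $\sigma$. The new play lies in $T_{k+1}$, is strictly better for $i$, and still has the other players following $\sigma$. Repeating this step leads to $z^*$. Thus $i$ prefers $z^*$ to $z$. □

### 3.3 Games with Observed Actions

A *stage* is either a chance move or a simultaneous move by one or more players, each of whom has one information set in it. A game has *observed actions* if it is a terminal node, or if it begins with a stage whose every result starts a subgame with observed actions. Perfect-information games and strategic-form games are special cases. In these games, deleted plays vanish without any overweighting.

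**Theorem 7.** *Suppose that $\mathscr G$ has observed actions and that the valuation process explores and satisfies Assumption 2. Then $N_t(z)/t\to0$ almost surely for every $z\notin Z^*$.*

*Proof.* Let $g$ be a terminal node or the start of a stage, and let $Z^*(g)$ be the set of surviving plays of the subgame at $g$. Let $B_t(g)$ count the periods up to $t$ in which $g$ is reached and the play is not in $Z^*(g)$. We prove by backward induction that, almost surely,
$$
B_t(g)=o(N_t(g))\quad\text{on }\{N_t(g)\to\infty\}. \tag{9}
$$
Off this event $B_t(g)$ is bounded. The claim is trivial at terminal nodes, and at the root it is the theorem.

Suppose that (9) holds at all results $g'$ of the stage that starts at $g$. By Corollary 6(i), we may compute $Z^*(g)$ by first reducing each of these subgames to $Z^*(g')$. Deleting an action of the first stage removes either all or none of the plays through a given $g'$. Hence all further deletions are first-stage actions, say $b_1,\dots,b_n$ in this order.

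Work on $\{N_t(g)\to\infty\}$, where every first-stage action is taken infinitely often. Let $q_t(b)$ be the $P_t$-probability that $b$ is selected at its information set. We show by induction on $j$ that $q_t(b_j)\to0$.

Let $a$ be either $b_j$ or its dominating action, and let $J$ be the interval spanned by the payoffs of $a$ just before $b_j$ is deleted. A use of $a$ can produce a payoff outside $J$ in only two ways.

- Another player in the stage takes one of $b_1,\dots,b_{j-1}$. The $P_t$-probability that this happens together with $a$ is at most $P_t(a\text{ is taken})\sum_{l<j}q_t(b_l)$. By (BC), it happens $o(N_t(a))$ times.
- The play reaches a result $g'$ through $a$ and ends outside $Z^*(g')$. Since $N_t(g')\le N_t(a)$, claim (9) for $g'$ shows that this happens $o(N_t(a))$ times.

Thus $p_t(a,\mathbb R\setminus J)\to0$ for both actions. The interval of $b_j$ lies strictly below that of its dominating action, so Assumption 2 gives $q_t(b_j)\to0$.

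By (BC), each $b_j$ is taken $o(N_t(g))$ times. Since $B_t(g)\le\sum_jN_t(b_j)+\sum_{g'}B_t(g')$, claim (9) follows. □

Call $z$ an *SPNE play* if some SPNE in behavior strategies follows $z$ with probability one. The next result says that a single rule tests whether a game is learned by the whole class.

**Corollary 8.** *For a game with observed actions and no chance moves, the following are equivalent.*

*(a) For every exploring process that satisfies Assumption 2, the frequency of SPNE plays converges to one almost surely.*

*(b) Under Prelec recollection, that frequency converges to one with positive probability.*

*(c) Every play in $Z^*$ is an SPNE play.*

*If no player has equal payoffs at two plays, these statements hold if and only if $|Z^*|=1$.*

*Proof.* Lemma 2 and Theorem 10 show that (a) implies (b). Theorem 5 shows that (b) implies (c), and Theorem 7 shows that (c) implies (a).

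Every SPNE of the subgame at $g$ is supported on $Z^*(g)$. Indeed, if this holds at the results $g'$, then the actions $b_1,\dots,b_n$ of the last proof are in turn strictly suboptimal. Since an SPNE exists, $|Z^*|=1$ implies (c).

If $|Z^*|>1$, take a last stage at which surviving plays branch. Two surviving results of this stage differ in the action of just one player. Each has a single surviving continuation, which every SPNE must follow. Without ties, that player strictly prefers one of the two plays, so the other is not an SPNE play. □

In a perfect-information game satisfying the no indifference condition of [15], deletion from the end of the tree is ordinary backward induction, so (c) holds. This recovers the frequency conclusion of [15] for the valuations considered here. In the Prisoner's Dilemma, by contrast, no action is obviously dominated. Prelec recollection therefore sustains mutual cooperation with a frequency bounded away from zero.

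### 3.4 Implementation

A *mechanism* is a finite extensive form as in Section 2, without chance moves, whose plays are labeled by outcomes from a set $X$. Let $\mathscr U$ be a set of utility profiles on $X$ under which no player is indifferent between distinct outcomes. A mechanism with perfect information then has a unique SPNE outcome for each $u\in\mathscr U$.

**Theorem 9.** *For $F:\mathscr U\to X$, the following are equivalent.*

*(a) There is a mechanism in which, for each $u\in\mathscr U$, the frequency of $F(u)$ under Prelec recollection converges to one with positive probability.*

*(b) There is a perfect-information mechanism whose SPNE outcome is $F(u)$ for each $u\in\mathscr U$.*

*(c) There is a mechanism in which, for each $u\in\mathscr U$ and every exploring process that satisfies Assumption 2, the frequency of $F(u)$ converges to one almost surely.*

*Proof.* Under (a), Theorem 5 shows that every play in $Z^*$ has outcome $F(u)$. By Corollary 6(ii), $F(u)$ is the SPNE outcome of the revealed game. The revealed extensive form does not depend on $u$, so (b) holds.

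Under (b), deletion from the end of the tree leaves only plays with outcome $F(u)$. Theorem 7 then gives (c). Finally, (c) implies (a) by Lemma 2 and Theorem 10. □

## 4 Examples

We examine two families of valuations and then apply Theorem 5 to a single participant in a mechanism.

### 4.1 Weighted Recollection

**Theorem 10.** *Weighted recollection satisfies Assumption 2. If $w(p)\ge c_0p^\gamma$ on $[0,1]$ for some $c_0>0$, it also satisfies Assumption 1 with exponent $\gamma$. In particular, Prelec recollection satisfies Assumption 1 with every exponent $\gamma>0$.*

*Proof.* Suppose that $p_t(a,\mathbb R\setminus J)\le\delta\le1/2$. The wild card and each payoff outside $J$ have weight at most $w(\delta)$. Some payoff in $J$ has weight at least $w(1/(2|Z|))$. Therefore
$$
P_t(v_t(a)\notin J)\le\frac{(|Z|+1)\,w(\delta)}{w(1/(2|Z|))},
$$
which tends to zero with $\delta$. This is Assumption 2.

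Choose $\pi\in(0,1]$ so that each wild card falls above all payoffs with probability at least $\pi$, and below all payoffs with probability at least $\pi$. Put $n=N_{t-1}(a)$ and $n_x=N_{t-1}(a,\{x\})$. The total weight is at most $|Z|+1$. Using the item $x$ when $n_x\ge1$ and the wild card otherwise, we find that both probabilities in Assumption 1 are at least
$$
\frac{\pi}{|Z|+1}\,w\!\left(\frac{\max\{n_x,1\}}{1+n}\right)\ge\frac{\pi c_0}{|Z|+1}\left(\frac{p_t(a,\{x\})}2\right)^\gamma .
$$
For Prelec weights and $y=\ln(1/p)$, we have $\ln(w(p)/p^\gamma)=\gamma y-y^\alpha$, which is bounded below on $[0,\infty)$. □

Power weights $w(p)=p^\gamma$ thus suffice in a given game when $\gamma$ is small. However, the exponent in Theorem 5 must depend on the game. In particular, the theorem fails for simple recollection.

**Theorem 11.** *For each $\gamma\in(0,1]$ there is a strategic-form game in which, under recollection with $w(p)=p^\gamma$ and a common wild card distribution, some play in $Z^*$ never occurs with probability at least $1/2$.*

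*Proof.* Each of $n\ge2$ players chooses Safe or Risky. Safe pays $1$. Risky pays $2$ if everyone chooses it and $0$ otherwise. No action is obviously dominated, so $Z^*=Z$.

Consider an isolated player for whom Safe pays $1$ and Risky always pays $0$. Let $r_t$ be the probability that she chooses Risky in period $t$. By Lemma 2, $r_t<1$, and the expected time until she has taken a given action $m$ times is at most $m^2/c'$. Once she has taken both actions $m$ times, she chooses Risky only if she draws a wild card. By Markov's inequality,
$$
r_t\le\frac{2m^2}{c't}+2m^{-\gamma}.
$$
Taking $m=\lceil t^{1/3}\rceil$ gives $r_t=O(t^{-\gamma/3})$. By dominated convergence, $\sum_tr_t^n\to0$ as $n\to\infty$.

Up to and including the first period in which all choose Risky, the $n$ players act as independent copies of the isolated player. The probability that such a period exists is therefore at most $\sum_tr_t^n$, which is below $1/2$ for large $n$. □

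### 4.2 Sample Averaging

The sample averaging rule of [15] values $a$ at its average past payoff (zero if there is none) plus $\varepsilon_t^a/\max\{1,N_{t-1}(a)\}$. The errors $\varepsilon_t^a$ are independent draws from a fixed distribution with support $\mathbb R$.

Suppose that $p_t(a,\mathbb R\setminus J)\le\delta<1$. Then $N_{t-1}(a)\ge1/\delta-1$, and the distance of the average from $J$ is at most $\delta$ times the range of payoffs. Thus Assumption 2 holds.

An action that is taken finitely often retains a fixed positive probability of being valued above its owner's largest payoff. Each rival action is valued no higher than that payoff with probability bounded away from zero. By (BC), the process explores. Theorem 7 therefore applies to this rule, as it does to simple recollection.

### 4.3 Obviously Dominant Strategies

Consider one learner with perfect recall whose opponents use fixed, completely mixed behavior strategies. We regard their moves as chance moves. Fix a pure strategy $\sigma$ of the learner, and call a play *obedient* if she follows $\sigma$ along it.

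The strategy $\sigma$ is *obviously dominant* in the sense of Li [11] if the following holds at every information set $I$ on an obedient play: no play that uses an action in $A_I\setminus\{\sigma(I)\}$ pays more than the worst obedient play through $I$.

This definition permits ties. We break them by subtracting a fee $\kappa>0$ from every disobedient play, where $\kappa$ is smaller than every positive difference between the learner's payoffs.

**Theorem 12.** *Let the learner use Prelec recollection in the game with the fee. If $\sigma$ is obviously dominant in the original game, the frequency of disobedient plays converges to zero almost surely. Otherwise, its lower limit is almost surely positive.*

*Proof.* By Theorems 5 and 10, it suffices to show that $\sigma$ is obviously dominant if and only if all plays in $Z^*$ are obedient. Payoffs below include the fee.

Suppose that $\sigma$ is obviously dominant. Treat the information sets on obedient plays from last to first. When $I$ is treated, perfect recall implies that the remaining plays through $\sigma(I)$ are the obedient plays through $I$. The fee makes every other action at $I$ obviously dominated. Deleting these actions removes all disobedient plays.

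Conversely, suppose that all plays in $Z^*$ are obedient. By Lemma 1(i), the action prescribed by $\sigma$ at a $K$-live node is never deleted. Hence $Z^*$ contains every obedient play.

If $\sigma$ is not obviously dominant, there are an information set $I$, an obedient play $z'$ through $I$, and an action $a\in A_I\setminus\{\sigma(I)\}$ whose best play $z$ satisfies $u_I(z)>u_I(z')$. Since $z\notin Z^*$, it is removed at some step $k$ by an action $a_k$ on $z$. There are three possibilities.

- The action $a_k$ precedes $a$. By perfect recall it also lies on $z'\in Z^*$, which is impossible.
- The action $a_k$ equals $a$. But $\bar u_k(a)=u_I(z)>u_I(z')\ge x_K(I)\ge x_k(I)$, so $a$ is not dominated.
- The action $a_k$ follows $a$. By perfect recall, every play through its information set uses $a$. Thus $z$ is best among these plays, and $a_k$ is not dominated.

Each case is a contradiction. □

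## 5 Concluding Remarks

For learners who overweight rare payoffs, convergence to backward induction is one case of a law that holds in all finite games in which no play crosses an information set twice. Exactly the plays that survive iterated obvious dominance persist. Without chance moves, these always include the backward induction plays of the revealed game. Hiding moves from such players can therefore prevent them from settling on an outcome, but it cannot make them settle on a different one.

The prediction is ordinal, so the learners need not maximize expected payoffs against chance. It also depends on how decisions are divided among information sets. If player 1 in Example 1 decides first whether to burn and only then between $T$ and $B$, no action is obviously dominated and all eight plays persist.

Three questions remain open. Our results concern frequencies, and we have not shown that the probability of a deleted play converges to zero period by period. We give no bound on the speed of learning. Finally, Theorem 7 is proved only for games with observed actions, and we have not determined which plays can persist in other games when Assumption 1 is weakened to exploration.
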